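# Reconstructing generic discrete measures from data-dependent projections. Consequences for Sliced Wasserstein distances with learned directions.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete measure on $\mathbb R^d$ is almost surely determined by $d+1$ one-dimensional projections drawn independently of it. We ask how many projections are needed when the atoms are random and the projections are chosen afterwards, in the least favourable way, subject only to general position. The answer is bounded independently of the number of atoms. For projections of rank $h$, it is of order $d(d-h)/h$. For projections onto hyperplanes, it is exactly $4$. For projections onto lines, it lies between $(2-o(1))d^2$ and $4d(d-1)$. With only $d+1$ lines, at most $2(d^2-1)$ atoms can be displaced, and this is sharp for $d\ge4$. We deduce a separation property for Sliced Wasserstein distances whose directions depend on the data.

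## 1 Introduction

Can a typical point cloud be made ambiguous by someone who sees it before choosing how to project it? Let $\gamma_Z=\sum_{\ell=1}^n b_\ell\delta_{z_\ell}$ be a probability measure on $\mathbb R^d$, $d\ge2$, with all $b_\ell>0$. Given linear maps $P_1,\dots,P_r$, the solutions of the reconstruction problem form the set

$$\mathcal S=\{\gamma\in\mathcal P(\mathbb R^d)\ :\ P_i\#\gamma=P_i\#\gamma_Z\ \text{ for } i=1,\dots,r\}.\tag{RP}$$

Tanguy, Flamary and Delon [19] proved that for *every* $Z$ and *almost every* family $(P_i)$ whose ranks add up to more than $d$, one has $\mathcal S=\{\gamma_Z\}$. We exchange the two quantifiers. For *almost every* $Z$, how large must $r$ be so that *every* family in general position gives $\mathcal S=\{\gamma_Z\}$?

The question arises whenever the projections are computed from the measure. This happens in the max-sliced and distributional variants of the Sliced Wasserstein distance [7, 16], where the theorem of [19] does not apply. It also tests whether symmetric configurations, such as the regular polygons discussed in [19], are the only source of ambiguity once the ranks add up to more than $d$.

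The known guarantees that cover every family of projections all grow with $n$. Rényi [18] and Heppes [11] showed that any $n+1$ projections onto distinct hyperplanes determine $n$ points. For lattice sets, compared with other lattice sets, Alpers [1] recently lowered this to $(3+o(1))\sqrt n$. For projections onto lines in general position, Dym, Wellershoff, Tsoukanis, Levy and Balan [9] proved that $n(d-1)+1$ suffice among $n$-point clouds. This bound is tight when the points are arbitrary [14, Remark A.3]. Even for the best directions, arbitrary points require a number of projections at least logarithmic in $n$ [15, 9]. Random points were considered by Holler, Schlüter and Wirth [12], with directions fixed in advance. We know of no earlier work on random points with directions chosen afterwards.

To state the results, let all the $P_i$ have rank $h$, with $1\le h<d$, and put $q=\lceil d/h\rceil$. The family is in **general position** if $r\ge q$ and any $q$ of the kernels intersect in $\{0\}$. For $h=d-1$, this says that the kernels are distinct lines. For $h=1$, we write $P_ix=\theta_i\cdot x$, and it says that any $d$ of the $\theta_i$ are linearly independent.

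We call $Z$ **generic** if its $nd$ coordinates are algebraically independent over $\mathbb Q$. This holds almost surely whenever $Z$ has a density. Let $R(d,h)$ be the least $r\ge q$ such that $\mathcal S=\{\gamma_Z\}$ for every $n$, every generic $Z$, all weights, and every family of $r$ maps of rank $h$ in general position. It is not clear beforehand that this number is finite. We prove

$$\tfrac14(d-h)(q-1)<R(d,h)\le 8(d-h)(q-1),$$

$$R(d,d-1)=4,\qquad\qquad (2-o(1))\,d^2\le R(d,1)\le 4d(d-1).$$

The lower bounds hold for every generic $Z$ with at least $2d$ points. Thus letting one-dimensional projections depend on the data raises their required number from $d+1$ to order $d^2$. We also show that $d+1$ such projections leave all but $2(d^2-1)$ atoms in place.

The proof in [19] shows that the set $S=\bigcap_i(Z+\operatorname{Ker}P_i)$, which carries every solution, is equal to $Z$. That route is closed here. Given $y\notin Z$, one can choose $d-1$ directions orthogonal to each $y-z_\ell$, and then $y\in S$ with $r=n(d-1)$. We count degrees of freedom instead, using two ideas from rigidity theory: parallel redrawings [20] and the use of generic coordinates [6]. The bound $4d(d-1)$ adapts the scaling and trace method developed for design matrices by Barak, Dvir, Wigderson and Yehudayoff [4] and by Dvir, Garg, Oliveira and Solymosi [8].

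## 2 Solutions of the Reconstruction Problem for Generic Points

Throughout this section, $Z$ is generic and the weights are arbitrary. The maps are in general position, except in Theorem 3(i), which has its own hypothesis.

### 2.1 Ghosts and their parallel redrawings

Let $\gamma\in\mathcal S$ with $\gamma\ne\gamma_Z$. Each set $Z+\operatorname{Ker}P_i$ has full $\gamma$-measure. Since the kernels have trivial intersection, $S$ is finite, so $\gamma$ has finite support. Write
$$\gamma-\gamma_Z=\alpha-\beta,$$
where $\alpha$ and $\beta$ are positive measures with disjoint nonempty supports $Y$ and $X$. Following the usage in tomography, we call $\alpha-\beta$ a *ghost*. The set $X\subset Z$ consists of the atoms that lose mass. We call them the *displaced* atoms and put $k=|X|$.

Say that $y\in Y$ and $x\in X$ are *$i$-adjacent*, or *$i$-neighbours*, if $P_iy=P_ix$. Since $P_i\#\alpha=P_i\#\beta$, there is a coupling $\pi_i$ of $\alpha$ and $\beta$ carried by the $i$-adjacent pairs. In particular, every point of $X\cup Y$ has an $i$-neighbour for every $i$.

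By general position, a given pair is $i$-adjacent for at most $q-1$ indices. Looking at a single $y$ gives the count underlying [18, 11, 9]:
$$r\le (q-1)\,k.\tag{1}$$
Our task is to bound $k$ independently of $n$.

For $I\subset\{1,\dots,r\}$ with $|I|\ge q$, define the space of *parallel redrawings*
$$L_I=\{f:X\cup Y\to\mathbb R^d\ :\ P_if(y)=P_if(x)\text{ whenever } i\in I \text{ and } y,x \text{ are } i\text{-adjacent}\}.$$
An element of $L_I$ that vanishes on $X$, or on $Y$, vanishes everywhere, because its other values lie in $\bigcap_{i\in I}\operatorname{Ker}P_i$.

Let $\mathbb K_I$ be the field generated by the entries of the reduced row echelon forms of the $P_i$, $i\in I$. Its transcendence degree $\tau_I$ over $\mathbb Q$ satisfies $\tau_I\le |I|\,h(d-h)$.

**Lemma 1 (Parameter count).** *We have $dk\le\dim L_I+\tau_I$.*

*Proof.* The space $L_I$ is defined by linear equations with coefficients in $\mathbb K_I$. All coordinates of an element of $L_I$ are therefore $\mathbb K_I$-linear combinations of $\dim L_I$ of them. Apply this to the inclusion map $X\cup Y\to\mathbb R^d$, which belongs to $L_I$. The $dk$ coordinates of $X$ then lie in a field of transcendence degree at most $\dim L_I+\tau_I$, and they are algebraically independent. ∎

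### 2.2 Bounding the number of displaced atoms

The next lemma shows that a bounded number of projections removes half of the degrees of freedom of a ghost, however large the ghost is.

**Lemma 2.** *If $|I|=3q-2$, then $\dim L_I\le dk/2$.*

The idea is to pin the points of $Y$ one at a time. The position of each can be read off from two disjoint groups of neighbours, so every dimension lost at a point of $Y$ is lost twice on $X$.

*Proof.* Enumerate $Y=\{y_1,\dots,y_N\}$, and let $L^t$ be the space of $f\in L_I$ vanishing at $y_1,\dots,y_t$. Then $L^0=L_I$ and $L^N=\{0\}$. For a point $p$, write $L^t(p)=\{f(p):f\in L^t\}$, and set
$$\Phi_t=\sum_{x\in X}\dim L^t(x).$$

Fix $t\ge1$ and let $U=L^{t-1}(y_t)$, so that $\dim U=\dim L^{t-1}-\dim L^t$. Choose an $i$-neighbour $x_i$ of $y_t$ for each $i\in I$. The sets $C_x=\{i\in I:x_i=x\}$ partition $I$, and each has at most $q-1$ elements.

Collect these sets until their union first has at least $q$ elements. The union then has at most $2q-2$ elements, so at least $q$ indices remain. This gives a partition $X=X'\sqcup X''$ in which each part accounts for at least $q$ indices.

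Write $P_{C}=(P_i)_{i\in C}$. By definition of $L_I$, the map $P_{C_x}$ sends $L^{t-1}(x)$ onto $P_{C_x}U$ and vanishes on $L^t(x)$. Hence
$$\dim L^{t-1}(x)-\dim L^t(x)\ge\dim P_{C_x}U.$$
By general position, the maps $(P_{C_x})_{x\in X'}$ are jointly injective, so $\sum_{x\in X'}\dim P_{C_x}U\ge\dim U$. The same holds for $X''$. Thus $\Phi_{t-1}-\Phi_t\ge2(\dim L^{t-1}-\dim L^t)$. Summing over $t$ gives $2\dim L_I\le\Phi_0\le dk$. ∎

Since $(q-1)h<d$, we have $(3q-2)h<4d$. Lemmas 1 and 2 therefore show that every ghost satisfies
$$k\le\frac{2(3q-2)\,h(d-h)}{d}<8(d-h)\qquad\text{whenever } r\ge3q-2.\tag{2}$$

### 2.3 The order of the uniqueness threshold

For the lower bounds, we reflect some of the atoms through their barycentre. This goes unnoticed in every direction in which the projected atoms are symmetric. Such directions are indexed by perfect matchings of the atoms, and the following lemma tells us when they can be taken in general position.

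**Lemma 3 (Symmetric ghosts).** *Let $2\le m\le d\le r$ and $n\ge2m$. Let $M_1,\dots,M_r$ be perfect matchings of $\{1,\dots,2m\}$, with repetitions allowed. Assume that*
$$\text{for } 1\le t\le d,\text{ the union of any } t \text{ of the } M_i \text{ has at most } d+1-t \text{ connected components.}\tag{3}$$
*Let $\bar z$ be the mean of $z_1,\dots,z_{2m}$. Then there are directions $\theta_1,\dots,\theta_r$ in general position such that*
$$\theta_i\cdot(2\bar z-z_a)=\theta_i\cdot z_b\qquad\text{for all }\{a,b\}\in M_i.$$

By genericity, the points $2\bar z-z_a$ are not in $Z$. For these directions, the measure
$$\gamma=\gamma_Z+\Big(\min_\ell b_\ell\Big)\sum_{a=1}^{2m}\big(\delta_{2\bar z-z_a}-\delta_{z_a}\big)\tag{4}$$
is therefore a solution of (RP) that displaces $2m$ atoms.

*Proof.* — *Step 1: reduction to one configuration.* The $m$ vectors $z_a+z_b-2\bar z$, for $\{a,b\}\in M_i$, sum to zero. Let $B_i$ be the matrix whose rows are $m-1$ of them. For $w_i\in\mathbb R^d$, put
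$$\theta_i=\det(B_iB_i^T)\,w_i-B_i^T\operatorname{adj}(B_iB_i^T)B_iw_i.$$
Then $B_i\theta_i=0$, which is the required identity.

The determinant of any $d$ of the $\theta_i$ is a polynomial in $(Z,w)$ with rational coefficients. Suppose that none of these polynomials is zero. They remain nonzero polynomials in $w$ when the generic $Z$ is substituted, and we can choose $w$ outside all their zero sets. After relabelling, it is thus enough to find one pair $(Z,w)$, generic or not, for which $\theta_1,\dots,\theta_d$ are independent.

— *Step 2: construction of that configuration.* Let $H\subset\mathbb R^{2m}$ be the hyperplane of vectors with sum zero, and let
$$E_j=\operatorname{span}\{\mathbf 1_a-\mathbf 1_b:\{a,b\}\in M_j\}\subset H.$$
Then $\dim E_j=m$. More generally, $\dim\sum_{j\in J}E_j=2m-\kappa(J)$, where $\kappa(J)$ is the number of components of $\bigcup_{j\in J}M_j$.

Choose $f_j\in E_j$ for $j\le d$, and set $z_a=(f_1(a),\dots,f_d(a))$, so that $\bar z=0$. Column $j$ of $B_i$ is the image of $f_j$ under an isomorphism $H/E_i\simeq\mathbb R^{m-1}$. In particular, column $i$ is zero.

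We use Rado's theorem [17] in the following form. Given subspaces $F_1,\dots,F_s$, the largest rank of a family $v_j\in F_j$ equals $\min_J\big(\dim\sum_{j\in J}F_j+s-|J|\big)$. Apply it to the images in $H/E_i$ of the $d-1$ spaces $E_j$, $j\ne i$. By (3), $\kappa(J\cup\{i\})\le d-|J|$, so each term of the minimum satisfies
$$m-\kappa(J\cup\{i\})+d-1-|J|\ \ge\ m-1.$$
Hence $B_i$ has full rank for a dense open set of choices of $(f_j)$. Take $(f_j)$ in the intersection of these $d$ sets, and let $w_i$ be the $i$-th coordinate vector. Then $B_iw_i=0$, so $\theta_i$ is a nonzero multiple of $w_i$. ∎

**Theorem 1 (Order of the threshold).** *For all $1\le h<d$,*
$$\tfrac14(d-h)(q-1)<R(d,h)\le8(d-h)(q-1).$$

Since $d/(2h)\le q-1<d/h$, the threshold is of order $d(d-h)/h$, with absolute constants.

*Proof.* Put $c=d-h$. If $r=8c(q-1)$, then $r\ge3q-2$, and (1) and (2) are incompatible. So there is no ghost.

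The lower bound is trivial for $c=1$. For $c\ge2$, Bertrand's postulate gives an odd prime $p$ with $(c+1)/2<p\le c+1$. Let $2m=p+1$, and label $2m$ atoms by $\mathbb Z/p\mathbb Z\cup\{\infty\}$. We use the classical perfect one-factorization of the complete graph [2]: for $s\in\mathbb Z/p\mathbb Z$, the matching $N_s$ pairs $s$ with $\infty$, and $s-u$ with $s+u$ for $u\neq0$. Two distinct $N_s$ have a connected union, because the two reflections compose to a nonzero translation.

Let $\nu=\lfloor(d+1-m)/h\rfloor$, and list each $N_s$ exactly $h\nu$ times. A subfamily with disconnected union consists of at most $d+1-m$ copies of one matching and has $m$ components. So (3) holds.

Since $d+1-m\ge h+c/2$, we have $2\nu>c/h$, and hence $2\nu\ge\lceil c/h\rceil=q-1$. In particular $p\nu\ge q$, and the list has at least $d$ members. Lemma 3 therefore applies.

Group the resulting directions into $p\nu$ blocks of $h$ directions that share a matching, and use each block as the rows of a map. These maps have rank $h$ and are in general position. They do not distinguish (4) from $\gamma_Z$. Thus $R(d,h)>p\nu>c(q-1)/4$. ∎

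### 2.4 Projections onto hyperplanes

In the setting of Rényi and Heppes, the threshold can be computed exactly.

**Theorem 2 (Any four projections suffice).** *For every $d\ge2$, we have $R(d,d-1)=4$.*

In the plane, (1) and Lemmas 1 and 2 leave a single borderline case. We exclude it by showing that it forces the four directions to be harmonic.

*Proof.* — *Step 1: three projections can fail.* Let $\bar z$ be the mean of $z_1,z_2,z_3$, and project along the three medians $\mathbb R(z_a-\bar z)$. For $\{a,b,c\}=\{1,2,3\}$,
$$(2\bar z-z_a)-z_a=-2(z_a-\bar z),\qquad(2\bar z-z_b)-z_c=z_a-\bar z.$$
So the triangle and its reflection through $\bar z$ have the same three projections.

— *Step 2: four projections in the plane.* Suppose there is a ghost for four distinct kernels $K_1,\dots,K_4$, and take $I=\{1,2,3,4\}$. By (1), $k\ge4$. By Lemmas 1 and 2,
$$2k\le\dim L_I+\tau_I\le k+4.$$
Hence $k=4$, $\dim L_I=4$ and $\tau_I=4$. Each $y\in Y$ is therefore adjacent to all four points of $X$, through four different indices.

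Fix $y_0\in Y$ and let $x_i$ be its $i$-neighbour. Every $f\in L_I$ satisfies $f(x_1)-f(y_0)\in K_1$, so requiring $f(y_0)=f(x_1)=0$ imposes at most three linear conditions. Take a nonzero such $f$, and put $Q_i=f(x_i)\in K_i$. Then $Q_1=0$, and $Q_2,Q_3,Q_4$ are not all zero.

Let $\{i,j,l\}=\{2,3,4\}$, and let $y$ be an $i$-neighbour of $x_1$. Then $f(y)-Q_i\in K_i$. The point $y$ is adjacent to $x_i$ through an index other than $i$, so $f(y)=Q_i$. Its adjacencies to $x_j$ and $x_l$ now give:
$$Q_i-Q_j\ \text{ and }\ Q_i-Q_l\ \text{ lie on two different lines among } K_1,K_j,K_l.\tag{5}$$

If one of $Q_2,Q_3,Q_4$ vanished, (5) would force the other two to vanish. So they are all nonzero, and pairwise independent. By (5), each side $Q_i-Q_j$ of the triangle $Q_2Q_3Q_4$ lies on $K_1$ or on $K_l$, and at most one side lies on $K_1$.

After relabelling, $Q_2-Q_3\in K_4$ and $Q_2-Q_4\in K_3$. Then $Q_2-Q_3-Q_4\in K_3\cap K_4$, so $Q_2=Q_3+Q_4$. The third side $Q_3-Q_4$ is not on $K_2$, so it spans $K_1$.

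Consequently, if a nonzero $u\in K_2$ is written as $u_3+u_4$ with $u_3\in K_3$ and $u_4\in K_4$, then $K_1=\mathbb R(u_3-u_4)$. So $K_1$ is defined over $\mathbb K_{\{2,3,4\}}$. This gives $\tau_I\le3$, a contradiction.

— *Step 3: higher dimensions.* Suppose that $\gamma\neq\gamma_Z$ is a solution for four distinct kernel lines $K_i\subset\mathbb R^d$. Choose a linear map $\Pi:\mathbb R^d\to\mathbb R^2$ that is injective on $Z\cup Y$ and sends the $K_i$ to four distinct lines. These conditions define a nonempty open set of matrices, so we may take $\Pi$ rational.

Since $\Pi$ is rational and onto, $\Pi Z$ is generic. Each map $\mathbb R^d\to\mathbb R^2/\Pi K_i$ factors through $P_i$. The distinct measures $\Pi\#\gamma$ and $\Pi\#\gamma_Z$ therefore have the same four projections, contradicting Step 2. ∎

### 2.5 Projections onto lines

For $h=1$, we determine the threshold up to a factor $2+o(1)$. The upper bound needs less than general position.

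**Theorem 3.**

*(i) Let $\theta_1,\dots,\theta_r$ be nonzero vectors such that no linear hyperplane contains more than $r/(4d)$ of them. Then $\mathcal S=\{\gamma_Z\}$. In particular, $R(d,1)\le4d(d-1)$.*

*(ii) Let $0<\varepsilon<1$, let $d$ be large enough in terms of $\varepsilon$, and let $n\ge2d$. There are $\lfloor(2-\varepsilon)d^2\rfloor$ directions in general position for which $\mathcal S\ne\{\gamma_Z\}$.*

For (i), genericity lets us move the displaced atoms in $dk$ independent ways, while each direction can absorb only $d-1$ of these motions. A trace computation turns this into a bound on $k$.

*Proof of (i).* The kernels have trivial intersection, so ghosts and the couplings $\pi_i$ are defined as in Section 2.1. Suppose there is a ghost. A given pair is $i$-adjacent for at most $r/(4d)$ indices, so the count leading to (1) gives $k\ge4d$.

— *Step 1: infinitesimal motions.* The coordinates of $X$ are part of a transcendence basis of $\mathbb R$ over $\mathbb Q$. A derivation $\partial:\mathbb R\to\mathbb R$ can therefore take arbitrary values on them. The maps $f(p)=\partial p$ on $X\cup Y$, with $\partial$ applied coordinatewise, thus form a real vector space of dimension at least $dk$. Let $T$ be a subspace of dimension exactly $dk$.

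For an $i$-adjacent pair, differentiating $\theta_i\cdot(y-x)=0$ gives
$$\theta_i\cdot\big(f(y)-f(x)\big)=-\partial\theta_i\cdot(y-x).$$
On the set of $i$-adjacent pairs, the functions $(y,x)\mapsto u\cdot(y-x)$ form a space of dimension at most $d-1$, since $u=\theta_i$ gives zero. Hence the quadratic form
$$\mathcal Q_i(f)=\sum_{y,x}\pi_i(y,x)\,\big(\theta_i\cdot(f(y)-f(x))\big)^2$$
has rank at most $d-1$ on $T$.

— *Step 2: normalization.* We use the theorem on radial isotropic position ([13]; see also [5, 10]). It states that if every subspace $F\neq\{0\},\mathbb R^d$ contains fewer than $r\dim F/d$ of the $\theta_i$, then for some invertible $B$ the unit vectors $u_i=B\theta_i/|B\theta_i|$ satisfy $\frac dr\sum_iu_iu_i^T=\mathrm{Id}$.

Its hypothesis holds here. Replace $\theta_i$ by $u_i$ and $T$ by $\{B^{-T}f:f\in T\}$, keeping the same adjacencies and couplings. The rank bounds are preserved, and now
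$$|\theta_i|=1,\qquad\frac dr\sum_i\theta_i\theta_i^T=\mathrm{Id}.\tag{6}$$
Put
$$\lambda=\max_{y,x}\Big\|\frac dr\sum_{i\,:\,y,x\ i\text{-adjacent}}\theta_i\theta_i^T\Big\|_{\rm op}.$$
Each sum has at most $r/(4d)$ terms, so $\lambda\le1/4$.

— *Step 3: traces.* Use the Euclidean norm $\|f\|^2=\sum_y\alpha(y)|f(y)|^2+\sum_x\beta(x)|f(x)|^2$. We have $0\le\mathcal Q_i(f)\le2\|f\|^2$, so the trace of $\mathcal Q_i$ on $T$ is at most $2(d-1)$. By (6),
$$\frac dr\sum_i\mathcal Q_i(f)=\|f\|^2-2\sum_{y,x}f(y)^TA_{yx}f(x),\qquad A_{yx}=\frac dr\sum_i\pi_i(y,x)\,\theta_i\theta_i^T.\tag{7}$$

Let $A$ be the block matrix with blocks $A_{yx}/\sqrt{\alpha(y)\beta(x)}$. Each $A_{yx}$ is positive semidefinite. Moreover $\|A_{yx}\|_{\rm op}\le\lambda\alpha(y)$ and $\sum_y\operatorname{tr}A_{yx}=d\beta(x)$. The Frobenius norm of $A$ therefore satisfies
$$\|A\|_F^2\le\sum_{y,x}\frac{\|A_{yx}\|_{\rm op}\operatorname{tr}A_{yx}}{\alpha(y)\beta(x)}\le\lambda\,dk.$$

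The positive eigenvalues of the form $2\sum f(y)^TA_{yx}f(x)$ are the nonzero singular values of $A$, and there are at most $dk$ of them. The trace of this form on any subspace is thus at most $\sqrt{dk}\,\|A\|_F\le dk\sqrt\lambda$.

Taking traces on $T$ in (7) gives $2d(d-1)\ge dk-dk\sqrt\lambda$, that is,
$$k\,(1-\sqrt\lambda)\le2(d-1).\tag{8}$$
Hence $k\le4(d-1)$, which contradicts $k\ge4d$.

Finally, in general position a hyperplane contains at most $d-1$ directions. The hypothesis of (i) then holds as soon as $r\ge4d(d-1)$. ∎

*Proof of (ii).* Draw $r=\lfloor(2-\varepsilon)d^2\rfloor$ independent uniform perfect matchings of $\{1,\dots,2d\}$. We show that the following three properties hold with probability tending to $1$.

(a) *Every pair belongs to at most $d-1$ matchings.* The number of matchings containing a given pair is binomial, with mean $r/(2d-1)=(1-\varepsilon/2+o(1))d$. Chernoff's bound and a union bound over the pairs apply.

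(b) *The union of any two matchings has at most $d/2$ components.* Fix the first matching and reveal the second along alternating paths. When $2j$ points remain unmatched, the next edge closes a cycle with conditional probability $1/(2j-1)$. The number $\kappa$ of components therefore satisfies
$$\mathbb E\,2^\kappa=\prod_{j=1}^d\frac{2j}{2j-1}\le2d.$$
So (b) fails with probability at most $r^2\cdot2d\cdot2^{-d/2}$.

(c) *Every set $V$ with $4\le|V|\le2d-4$ is a union of pairs in fewer than $d/2$ matchings.* If $|V|=2j$, this happens for one matching with probability
$$\binom dj\Big/\binom{2d}{2j}\le\binom dj^{-1}\le\binom d2^{-1}.$$
Since $r\le8\binom d2$, property (c) fails with probability at most $4^d8^s/s!$, where $s=\lceil d/2\rceil$.

These properties imply (3) with $m=d$. Consider $t\le d$ matchings whose union has $\kappa$ components. There is nothing to prove if $t=1$ or $\kappa=1$. If $\kappa=2$, then (a) or (c) gives $t\le d-1$.

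If $t\ge2$ and $\kappa\ge3$, then $\kappa\le d/2$ by (b), so some component has at least four points. Its complement also has at least four points, so $t<d/2$ by (c). Hence $t+\kappa\le d+1$ in every case, and Lemma 3 applies. ∎

### 2.6 Details on the case $r=d+1$

Independent directions give uniqueness as soon as $r=d+1$. The next theorem measures how far data-dependent directions can fall short of this.

**Theorem 4 (Number of displaced atoms).** *For any $d+1$ directions in general position, every solution of (RP) displaces at most $2(d^2-1)$ atoms. If $d\ge4$ and $n\ge2(d^2-1)$, this number is attained for some such directions.*

*Proof.* — *Step 1: the upper bound.* Rescale the directions so that $\sum_i\theta_i=0$, and take $I=\{1,\dots,d+1\}$. Choose $v$ with $\theta_i\cdot v=1$ for $i\le d$, so that $\theta_{d+1}\cdot v=-d$. Let $G$ be the space of functions $\varphi:X\to\mathbb R$ such that $x\mapsto\varphi(x)v$ extends to some $f\in L_I$.

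Normalize $\alpha$, $\beta$ and the $\pi_i$ to have mass one. Draw $y$ from $\alpha$, and then draw each $x_i$ from $\pi_i$ conditioned on $y$. Every $x_i$ has law $\beta$. For $\varphi\in G$,
$$\sum_i\theta_i\cdot f(x_i)=\sum_i\theta_i\cdot f(y)=0,$$
so $\varphi(x_{d+1})$ is the mean of $\varphi(x_1),\dots,\varphi(x_d)$. It follows that
$$\mathbb E\sum_{i\le d}\big(\varphi(x_i)-\varphi(x_{d+1})\big)^2=\sum_{i\le d}\mathbb E\,\varphi(x_i)^2-d\,\mathbb E\,\varphi(x_{d+1})^2=0.$$

Thus $\varphi$ is constant on every tuple $(x_1,\dots,x_{d+1})$ of positive probability. Every point of $X$ occurs in such a tuple, and by general position every such tuple contains at least two distinct points. Hence $\dim G\le k/2$.

The restriction of $L_I$ to $X$ therefore meets the $k$-dimensional space $\{\varphi v\}$ in dimension at most $k/2$. So $\dim L_I\le dk-k/2$, and Lemma 1 gives $k/2\le\tau_I\le d^2-1$.

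— *Step 2: directions attaining the bound.* Let $V_0,\dots,V_d$ be the following subsets of $\{1,\dots,d+1\}$: the set $\{2,3\}$, and the sets $\{1,j\}$ for $2\le j\le d+1$. Their indicator vectors form a basis of $\mathbb R^{d+1}$, and
$$\mathbf 1=\tfrac{d-1}2\mathbf 1_{\{2,3\}}+\tfrac{3-d}2\big(\mathbf 1_{\{1,2\}}+\mathbf 1_{\{1,3\}}\big)+\sum_{j\ge4}\mathbf 1_{\{1,j\}}=:\sum_lc_l\mathbf 1_{V_l}.$$
No $c_l$ vanishes when $d\ge4$.

Arrange $2(d^2-1)$ atoms into $d+1$ groups of $d-1$ pairs. Let $\eta_l\neq0$ be orthogonal to the $d-1$ differences in group $l$. By genericity, any $d$ of the $\eta_l$ are independent, so we may rescale them to get $\sum_lc_l\eta_l=0$.

Define a linear map $\Theta:\mathbb R^{d+1}\to\mathbb R^d$ by $\Theta\mathbf 1_{V_l}=\eta_l$, and let $\theta_1,\dots,\theta_{d+1}$ be its columns. Its kernel is $\mathbb R\mathbf 1$. So the $\theta_i$ are in general position, and their only linear relation is $\sum_i\theta_i=0$.

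— *Step 3: moving the pairs.* We use the sign ambiguity familiar from real phase retrieval [3]. Let $(z,z')$ be a pair in group $l$, and put $w=z'-z$. There is a unique $u$ with
$$\theta_i\cdot u=\theta_i\cdot w\ \ (i\in V_l),\qquad\theta_i\cdot u=0\ \ (i\notin V_l),$$
because the prescribed values sum to $\eta_l\cdot w=0$. The pairs $\{z,z'\}$ and $\{z+u,z'-u\}$ have the same $d+1$ projections.

It remains to check that the new points are not in $Z$. They are rational functions of $Z$ with rational coefficients, so it is enough to show that no coincidence holds identically.

Translating the pair $(z,z')$ does not change $u$, which excludes coincidences with the other atoms. The equality $u=0$ would make $w$ orthogonal to the $\theta_i$ with $i\in V_l$, and $u=w$ would make it orthogonal to the others. Either one confines $w$ to a subspace of codimension at least two. But $w$ can be moved within an open subset of the hyperplane $\eta_l^\perp$ without changing the directions, so neither holds identically.

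Transferring a small mass from each pair to its new pair now displaces all $2(d^2-1)$ atoms. ∎

As more directions are added, the ambiguity shrinks quickly and then persists. By (2), fewer than $6d$ atoms can be displaced once $r\ge3d-2$. By the proof of Theorem 3(ii), $2d$ atoms can still be displaced when $r$ is close to $2d^2$.

## 3 Consequence for Sliced Wasserstein Distances with Learned Directions

For a probability measure $\sigma$ on the unit sphere, and with $P_\theta x=\theta\cdot x$, put
$$\mathrm{SW}_\sigma^2(\mu,\nu)=\int\mathrm W_2^2(P_\theta\#\mu,P_\theta\#\nu)\,\mathrm d\sigma(\theta),\qquad\mu,\nu\in\mathcal P_2(\mathbb R^d).$$
When $\sigma$ is uniform on $r$ directions, this is the empirical Sliced Wasserstein distance studied in [19]. In the next theorem the exceptional set does not depend on $\sigma$, so $\sigma$ may be any function of the data.

**Theorem 5.** *Assume that $Z$ has a density on $(\mathbb R^d)^n$. Almost surely, the following statements hold for all $\sigma$ and all $\gamma\in\mathcal P_2(\mathbb R^d)$ with $\mathrm{SW}_\sigma(\gamma,\gamma_Z)=0$.*

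- *If $\sup_H\sigma(H)<1/(4d)$, where $H$ ranges over linear hyperplanes, then $\gamma=\gamma_Z$.*
- *If the support of $\sigma$ contains $4d(d-1)$ directions in general position, then $\gamma=\gamma_Z$. For $d=2$, four such directions suffice.*
- *If the support of $\sigma$ contains $d+1$ directions in general position, then $\gamma$ and $\gamma_Z$ have a common mass of at least $1-2(d^2-1)\max_\ell b_\ell$.*

*Proof.* Almost surely, $Z$ is generic. The set of $\theta$ with $P_\theta\#\gamma=P_\theta\#\gamma_Z$ is closed and has full $\sigma$-measure, so it contains the support of $\sigma$. The last two statements then follow from Theorems 2, 3(i) and 4.

For the first, draw independent directions from $\sigma$. Linear hyperplanes form a Vapnik–Chervonenkis class, so their empirical masses converge uniformly to their $\sigma$-masses. A large enough sample therefore satisfies the hypothesis of Theorem 3(i). ∎

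In [19], the sampling law gives no mass to hyperplanes. The first statement is a quantitative counterpart of that assumption, imposed on the directions actually used. Its constant is optimal up to a factor $2+o(1)$: by Theorem 3(ii), when $n\ge2d$, separation fails for some $\sigma$ with $\sup_H\sigma(H)=(1+o(1))/(2d)$.

## 4 Conclusion: Discussion on Data-Dependent Slicing

For generic data, choosing the directions after seeing the points has a cost that depends on the dimension and is bounded independently of the sample size. Exact separation can require about $2d^2$ directions in general position, and $4d^2$ always suffice. For uniform weights and $n\gg d^2$, any $d+1$ directions in general position already identify all but a vanishing fraction of the mass.

We have not determined the leading constant of $R(d,1)$. We expect it to be $2$, and inequality (8) proves the corresponding upper bound for well-spread directions. Suppose that $r\ge d^2$ directions in general position satisfy (6) and $|\theta_i\cdot\theta_j|\le\rho$ for $i\neq j$. Gershgorin's theorem gives $\lambda\le\rho+1/d$. If $\rho\to0$ as $d\to\infty$, then (1) and (8) exclude every ghost once $r\ge(2+o(1))d^2$. Whether other families can do worse remains open.

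Finally, these results concern exact equality of projections. Algebraic independence gives no modulus of stability, and the behaviour under noise is not addressed here.
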